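# Efficient semi-parametric estimation of plane similarities from a noisy and non-smooth reference curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the registration model of Fournier, Grihon and Klein, in which curves are obtained by rotating and rescaling the graph of a reference function. Their central limit theorem requires a differentiable, monotone reference observed without noise. We remove these three restrictions; in particular, the reference may have jumps. We construct a $\sqrt N$-consistent, asymptotically normal estimator, and we show that it attains the semi-parametric efficiency bound under Gaussian noise. This holds outside an explicit list of exceptional configurations. On that list no regular estimator exists, and the local minimax rate under smoothness $\nu\ge1$ is exactly $N^{-\nu/(2\nu+1)}$.

*Keywords:* Semiparametric model, Registration of curves, Efficiency, Noisy template

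*MSC Classification:* 62F12, 62G20, 62G08

## 1 Introduction

Curve registration describes a family of curves by one pattern and a few deformation parameters per curve. In the shape invariant model of [10], the argument and the value are transformed separately. For this model with an unknown pattern, $\sqrt N$-consistent estimators are given in [7, 8]. Vimond [15] gives an efficient one when the pattern is periodic and its derivative has an absolutely convergent Fourier series. For the shift of a known template, see [1]. Rotations have been studied for images [3], and for smooth planar curves sampled at corresponding points [2].

Fournier, Grihon and Klein [6] introduced a model in which the graph itself is rotated and rescaled, so that argument and value are mixed. Their main result [6, Theorem 6] is a central limit theorem for a least squares estimator, when the pattern is differentiable, monotone and known exactly on the design. They leave open the cases of a noisy pattern, of less regular functions and of discontinuities. We know of no later result on these questions.

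In this paper all the curves may be noisy, and the pattern needs no regularity beyond what makes the model well defined near the true angles. We first extend the limit law of [6] to this class of patterns (Theorem 3). We then prove a central limit theorem for a noisy pattern (Theorem 5), show that its covariance is optimal (Theorem 6), and find the rate in the configurations it excludes (Theorem 7).

Noise creates a specific difficulty. The transformation involves the value of the pattern at an end point, which cannot be estimated at rate $\sqrt N$ from noisy observations of the pattern alone. We treat this value as an additional parameter and recover it from the registration itself.

Our estimator combines several known ideas. Matching shapes through integrals of test functions is used in [5] and, with kernels, in [13]. Bias corrections for smooth functionals are classical [11]. The regularized weighting of a continuum of moment conditions is due to Carrasco and Florens [4], and we use it in a one-step correction in the manner of Le Cam.

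Section 2 presents the model, the estimator and the results. Section 3 gives examples. The proofs are gathered in Section 4, and Section 5 lists some remaining questions.

## 2 Framework, model and analytic results

### 2.1 The observations

We use the abscissa $u=1-x$, where $x$ is the abscissa of [6]. The centre of rotation is then the origin.

**Definition 1.** A *pattern* is a simple arc from the origin to a point $e=(1,b^*)$, along which the abscissa is nondecreasing and equals $1$ only at $e$.

A pattern $C_0$ is thus the graph of a function $g_0$ on $[0,1]$, continuous at $1$, completed by a vertical segment at each jump. The value of $g_0$ at a jump may be any ordinate of that segment. We observe $C_0$ and $K$ transformed curves $C_1,\dots,C_K$ on a common grid $U_1,\dots,U_N$ of iid uniform variables on $[0,1]$. The number $K\ge1$ is fixed.

### 2.2 Transformation model

For $\alpha=(\theta,\lambda)$, set
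$$
A(\alpha,b)=\begin{pmatrix}c&0\\0&\lambda\end{pmatrix}R_\theta,\qquad R_\theta=\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix},\qquad c=\frac1{\cos\theta+b\sin\theta}.
$$
In our coordinates, the transformation $T_\alpha$ of [6] is $A(\alpha,b^*)$. The model is $C_j=A(\alpha_j^*,b^*)C_0$ for $j=1,\dots,K$.

Let $\Theta\subset(-\pi/2,\pi/2)\times(0,\infty)$ be a known compact rectangle. Let $\mathcal I$ be the open interval of those $b$ for which $\cos\theta+b\sin\theta>0$ on $\Theta$. Call $\theta\in(-\pi/2,\pi/2)$ *admissible* if $u\cos\theta+y\sin\theta$ is nondecreasing along $C_0$. The admissible angles form an interval, and a rotation by any other angle does not produce a graph. We assume:

- **(A1)** $C_0$ is a pattern and is not a segment.
- **(A2)** Each $\theta_j^*$ is interior to the interval of admissible angles.
- **(A3)** Each $\alpha_j^*$ is interior to $\Theta$, and $b^*\in\mathcal I$.

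Segments must be excluded, since one slope cannot identify two parameters. In [6], the contrast is defined only if every angle of $\Theta$ is admissible, so (A1)–(A3) hold there whenever the true parameter is interior. They also allow any nonlinear nondecreasing pattern with positive angles, for instance a staircase or the Cantor function.

**Notation 2.** From now on $\alpha=(\alpha_1,\dots,\alpha_K)$, $\beta=(\alpha,b)\in\Theta^K\times\mathcal I$, and $\Pi\beta=\alpha$. Put $A_0(\beta)=I$ and $A_j(\beta)=A(\alpha_j,b)$ for $j\geq1$. Define $d_j(\beta)$ and $b_j(\beta)$ by
$$
d_j(\beta)=\det A_j(\beta),\qquad A_j(\beta)(1,b)=(1,b_j(\beta)).
$$
We omit the argument when $\beta=\beta^*=(\alpha^*,b^*)$. Transposes and adjoints are denoted by $\top$.

### 2.3 Regression model

By Lemma 8 below, each $C_j$ with $j\ge1$ is the graph of a Lipschitz function $g_j$. The data are
$$
Y_{ji}=g_j(U_i)+\varepsilon_{ji},\qquad j=0,\dots,K,\quad i=1,\dots,N .
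$$

- **(A4)** The errors are independent of each other and of the grid. For each $j$ they are identically distributed and centred, with a finite fourth moment and an unknown variance $\sigma_j^2$. We have $\sigma_0\ge0$, and $\sigma_j>0$ for $j\ge1$.

### 2.4 Estimation

#### 2.4.1 The estimator

The region between $C_j$ and its chord is the image under $A_j$ of the region between $C_0$ and its chord. We compare blurred pictures of these regions. Let $\mathcal H=L^2(\mathbb R^2)$ and $\Phi(z)=\exp(-|\cdot-z|^2)\in\mathcal H$. Define
$$
F_{j,\beta}(u,y)=\frac1{d_j(\beta)}\int_{b_j(\beta)u}^{y}\Phi\big(A_j(\beta)^{-1}(u,t)\big)\,dt,\qquad L_j(F)=\int_0^1F(u,g_j(u))\,du,
$$
$$
m(\beta)=\big(L_j(F_{j,\beta})-L_0(F_{0,\beta})\big)_{1\le j\le K}\in\mathcal H^K .
$$

To estimate $m$, split $[0,1]$ into $M=\lceil N^{3/5}\rceil$ equal bins and put $k=N/M$. On each bin, let $\hat g_j$ be the average of the $Y_{ji}$ observed there, or zero if there are none. With the observations ordered along the grid, put $\hat\sigma_j^2=\frac1{2N}\sum_{i<N}(Y_{j(i+1)}-Y_{j(i)})^2$. Let $\hat m$ be defined like $m$, with $L_j$ replaced by
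$$
\hat L_j(F)=\int_0^1\Big(F-\frac{\hat\sigma_j^2}{2k}\,\partial_y^2F\Big)(u,\hat g_j(u))\,du .
$$

Set $\rho=1/\log N$. The first-step estimator $\bar\beta=(\bar\alpha,\bar b)$ minimizes over $\Theta^K\times\mathcal I$, up to $1/N$, the contrast
$$
\|\hat m(\beta)\|+\rho\,\mathrm{pen}(\beta),\qquad \mathrm{pen}(\beta)=\sum_{j=0}^K|b_j(\beta)-\hat g_j(1)| .\tag{1}
$$
For the second step, put
$$
\hat\Psi_j(u)=\partial_yF_{j,\bar\beta}(u,\hat g_j(u)),\qquad \hat\Sigma_j=\hat\sigma_j^2\int_0^1\hat\Psi_j\otimes\hat\Psi_j\,du .
$$
Let $\hat\Sigma$ be the operator on $\mathcal H^K$ with blocks $\delta_{jj'}\hat\Sigma_j+\hat\Sigma_0$, and let $\hat G$ be the derivative of $\hat m$ at $\bar\beta$. Our estimator is $\hat\alpha_N=\Pi\hat\beta$, where
$$
\hat W=(\hat\Sigma+\rho)^{-1}\hat G,\qquad \hat J=\hat W^\top\hat G,\qquad \hat\beta=\bar\beta-(\hat J+\rho)^{-1}\hat W^\top\hat m(\bar\beta).\tag{2}
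$$

#### 2.4.2 Estimation when $C_0$ is observed without noise

Let $\check b$ be the observation of $g_0$ at the largest grid point. Define $\tilde\alpha_N$ by (1) and (2) with $b$ frozen at $\check b$, so that minimization and differentiation are in $\alpha$ only.

**Theorem 3.** *Assume (A1)–(A4), $\sigma_0=0$, and $g_0(u)-b^*=o(\sqrt{1-u})$ as $u\to1$. Then the vectors $\sqrt N(\tilde\alpha_{N,j}-\alpha_j^*)$ converge jointly in law to independent centred Gaussian vectors with covariances*
$$
\sigma_j^2\Big(\int_0^1\nabla g_j\,\nabla g_j^\top\,du\Big)^{-1},
$$
*where $\nabla g_j$ is the gradient of the regression function with respect to $\alpha_j$.*

This is the limit law of [6], obtained without differentiability, monotonicity or Gaussian errors.

#### 2.4.3 Estimation when $C_0$ is observed with noise

By Lemma 8, $C_0$ has an arc-length parametrization $\gamma:[0,\ell]\to\mathbb R^2$ with $\gamma(0)=0$. Let $v_j(s)$ be the abscissa of $A_j\gamma(s)$, and put $q_j=\sigma_j^2v_j'/d_j^2$. For $h\in\mathbb R^{2K+1}$, let $B_j(h)=A_j^{-1}\,\partial_hA_j(\beta^*)$. Define the matrices $D(s)$, $Q(s)$ and $J$ by
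$$
D(s)h=\big(\det(\gamma'(s),B_j(h)\gamma(s))\big)_{1\le j\le K},\qquad Q=\operatorname{diag}(q_1,\dots,q_K)+q_0\mathbf 1\mathbf 1^\top,
$$
$$
J=\int_0^\ell D^\top Q^{-1}D\,ds .
$$
Finally let $\Gamma=\Pi J^+\Pi^\top$, where $J^+$ is the Moore–Penrose inverse.

**Definition 4.** An angle $\theta$ is *critical* if one of the following holds for some linearly independent vectors $\mathbf p,\mathbf q$, with polar angles $\varphi_{\mathbf p},\varphi_{\mathbf q}$:

- (a) $C_0=\{t\mathbf p+t^\kappa\mathbf q:0\le t\le1\}$ with $\kappa>1$, and $\cos(2\theta-\varphi_{\mathbf p}-\varphi_{\mathbf q})=0$;
- (b) $C_0=[0,\mathbf p]\cup[\mathbf p,\mathbf p+\mathbf q]$, and $\cos(2\theta-\varphi_{\mathbf p}-\varphi_{\mathbf q})=0$;
- (c) $C_0=\{(t\log t)\mathbf p+t\mathbf q:0\le t\le1\}$, and $\cos(2\theta-2\varphi_{\mathbf p})=0$.

The configuration $(g_0,\alpha^*)$ is *exceptional* if some $\theta_j^*$ is nonzero and every nonzero $\theta_j^*$ is critical.

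Two critical angles of a pattern differ by a multiple of $\pi/2$ (Lemma 10). Hence two nonzero true angles that are distinct modulo $\pi/2$ exclude the exceptional case, whatever the pattern.

**Theorem 5.** *Assume (A1)–(A4), and that the configuration is not exceptional. Then*

*i) $\hat\alpha_N\to\alpha^*$ in probability;*

*ii) $\sqrt N(\hat\alpha_N-\alpha^*)\to\mathcal N(0,\Gamma)$ in law;*

*iii) $\Gamma$ is positive definite, and $\Pi(\hat J+\rho)^{-1}\Pi^\top\to\Gamma$ in probability.*

To discuss optimality, consider the paths
$$
\tau\mapsto(g_0+\tau\psi,\ \alpha^*+\tau\dot\alpha),\tag{3}
$$
where $\dot\alpha\in\mathbb R^{2K}$ and $\psi\in C^\infty[0,1]$ vanishes near $0$. An estimator $T_N$ is *regular* if, under (3) with $\tau=N^{-1/2}$, the vector $\sqrt N(T_N-\alpha^*-\tau\dot\alpha)$ has a limit law that does not depend on the path.

**Theorem 6.** *Assume (A1)–(A4), with Gaussian errors and $\sigma_0>0$.*

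*i) If the configuration is not exceptional, then $\hat\alpha_N$ is regular, and the limit law of every regular estimator is the convolution of $\mathcal N(0,\Gamma)$ with a probability measure.*

*ii) If it is exceptional, then no regular estimator exists.*

The paths (3) are smooth perturbations of the pattern, so knowing that $g_0$ is $C^\infty$ would not lower the bound.

For $\nu\ge1$, let $\|\cdot\|_\nu$ be the Hölder norm of order $\nu$ on $[0,1]$, with $\nu=1$ meaning the Lipschitz norm. Let $\mathcal U_r$ be the set of configurations $(g_0+\psi,\alpha)$ with $\psi(0)=0$, $\|\psi\|_\nu\le r$ and $|\alpha-\alpha^*|\le r$. Put $\delta_N=N^{-\nu/(2\nu+1)}$.

**Theorem 7.** *Under the assumptions of Theorem 6, let $(g_0,\alpha^*)$ be exceptional. For every sufficiently small $r>0$:*

*i) there is $c_0>0$ such that $\liminf_N\inf_{T_N}\sup_{\mathcal U_r}\mathbb P(|T_N-\alpha|\ge c_0\delta_N)>0$;*

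*ii) there is an estimator with $T_N-\alpha=O_{\mathbb P}(\delta_N)$ uniformly over $\mathcal U_r$.*

## 3 Examples and applications

### 3.1 Toy examples

The curves of Definition 4 are convex arcs. The pattern $2(1-\cos\pi u)$ simulated in [6] has an inflection point, so it is never exceptional. Neither is a pattern with a jump inside $(0,1)$.

Now take $g_0(u)=u+(1-\sqrt{1+8u})/4$. This function is analytic, increasing and convex, with $g_0(0)=g_0'(0)=0$ and $g_0'\le2/3$. It is therefore a pattern of the kind considered in [6]. Its graph is $\{(t+t^2,t^2)/2:0\le t\le1\}$, which has type (a) with $\varphi_{\mathbf p}=0$ and $\varphi_{\mathbf q}=\pi/4$. So the admissible angle $-\pi/8$ is critical. For $K=1$ and this angle, the rate $\sqrt N$ holds without noise on the pattern, and is lost in the local minimax sense for every $\sigma_0>0$.

Noise can also have a cost that does not vanish with $\sigma_0$ when the rate is preserved. Let $K=1$, with $\theta^*$ nonzero and not critical, and let $J^0$ be the value of $J$ at $\sigma_0=0$. The covariance in Theorem 3 is $(J^0_{\alpha\alpha})^{-1}$, whereas
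$$
\lim_{\sigma_0\downarrow0}\Gamma=\big(J^0_{\alpha\alpha}-J^0_{\alpha b}J^0_{b\alpha}/J^0_{bb}\big)^{-1}.
$$
The change of variable $u=v_1(s)$ gives
$$
J^0_{\lambda b}=\frac{c\sin\theta^*}{\lambda^*\sigma_1^2}\int_0^1u\,g_1g_1'\,du=\frac{c\sin\theta^*}{2\lambda^*\sigma_1^2}\Big(g_1(1)^2-\int_0^1g_1^2\,du\Big).
$$
This is nonzero when $g_1$ is monotone, and the two covariances then differ.

### 3.2 Aeronautic loads

The application in [6] concerns bending moments of a wing, with $u$ measured from the tip. For a cantilever beam whose load density is a nonnegative power of $u$, the bending moment is $g_0(u)=b^*u^\kappa$ with $\kappa\ge2$. The only critical angle in $(-\pi/2,\pi/2)$ is $0$, so the configuration is never exceptional. A single concentrated load gives $g_0(u)=P(u-u_0)_+$. This pattern has type (b), with critical angles $\frac12\arctan P\pm\frac\pi4$.

## 4 Proofs and technical results

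Assumptions (A1)–(A4) hold throughout this section.

### 4.1 Technical results

**Lemma 8.** *The arc $C_0$ is rectifiable. For $j\ge1$, $v_j'$ is bounded below by a positive constant and $g_j$ is Lipschitz. Both $Q$ and $Q^{-1}$ are bounded.*

**Proof.** Let $z$ precede $z'$ on $C_0$, and put $n_\theta=(\cos\theta,\sin\theta)$. By (A2), there is a small $\eta>0$ such that $(z'-z)\cdot n_\theta\ge0$ whenever $|\theta-\theta_j^*|\le\eta$. Hence $(z'-z)\cdot n_{\theta_j^*}\ge|z'-z|\sin\eta$. Summing over a partition gives rectifiability. Differentiating gives $\gamma'\cdot n_{\theta_j^*}\ge\sin\eta$ almost everywhere. The other claims follow, since $0\le v_0'\le1$. ∎

Let $s_j$ be the inverse of $v_j$. For $j=0$ it is defined outside a countable set, and $s_0(v_0(s))=s$ wherever $v_0'(s)>0$. Thus, for $0\le j\le K$ and integrable $a$,
$$
\int_0^1a(s_j(u))\,du=\int_0^\ell a\,v_j'\,ds .\tag{4}
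$$

**Lemma 9.** *If $\psi(0)=0$ and $\|\psi\|_1+|\alpha-\alpha^*|$ is small, where $\|\cdot\|_1$ is the Lipschitz norm, then $(g_0+\psi,\alpha)$ satisfies (A1)–(A3). Its curves have uniformly bounded lengths, and its regression functions are uniformly within $O(\|\psi\|_\infty+|\alpha-\alpha^*|)$ of the $g_j$.*

*Along a path (3), put $h=(\dot\alpha,\psi(1))$. The quotients $(g_j^\tau-g_j)/\tau$ converge boundedly and almost everywhere to functions $\dot g_j$, with $\dot g_0=\psi$ and*
$$
\dot g_j(v_j)\,v_j'=d_j\{(Dh)_j+\psi(v_0)v_0'\},\qquad j\ge1.\tag{5}
$$

**Proof.** For $j\ge1$, the new $j$-th curve is parametrized by
$$
z(s)=A(\alpha_j,b^*+\psi(1))\{\gamma(s)+(0,\psi(v_0(s)))\},
$$
which is close to $A_j\gamma$ in Lipschitz norm. So $z'$ is bounded and $z_1'$ is bounded below by a positive constant. This gives (A2) and the bound on the lengths. Conditions (A1) and (A3) are preserved by small perturbations. The vertical distance $\Delta_j(z)=z_2-g_j(z_1)$ is Lipschitz on $[0,1]\times\mathbb R$ and vanishes on $C_j$, which gives the uniform bound.

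Along the path,
$$
z=A_j\gamma+\tau w+O(\tau^2),\qquad w=A_j\{B_j(h)\gamma+(0,\psi(v_0))\}.\tag{6}
$$
If $z_1(s_\tau)=u$, then $s_\tau\to s_j(u)$ and
$$
g_j^\tau(u)=g_j\big(u-\tau w_1(s_\tau)+O(\tau^2)\big)+\tau w_2(s_\tau)+O(\tau^2).
$$
Where $g_j$ is differentiable, the quotient therefore tends to $w_2-g_j'w_1$. Almost everywhere this equals $\det(A_j\gamma',w)/v_j'$, which is (5). ∎

Call a matrix $B$ *tangent* if $\det(\gamma',B\gamma)=0$ almost everywhere. Let $\mathcal V_\theta$ be the space of matrices $B$ such that the off-diagonal entries of $R_\theta BR_\theta^\top$ sum to zero. Orbits of one-parameter linear groups are among the W-curves of Klein and Lie [9]. We need the following version of their description, which assumes no smoothness.

**Lemma 10.** *A nonzero tangent matrix $B$ exists if and only if $C_0$ is a curve of type (a), (b) or (c), and it is then unique up to a scalar. In that case:*

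*i) $B\in\mathcal V_\theta$ if and only if $\theta$ is critical;*

*ii) $C_0$ is a smooth regular curve near $e$, with tangent vector $Be\ne0$ at $e$;*

*iii) for each $s'<\ell$ and all small $|\tau|$, $\exp(\tau B)$ maps $\gamma([0,s'])$ into $C_0$.*

**Proof.** On an interval where $B\gamma\ne0$, we have $\gamma'=aB\gamma$ with $a$ locally bounded. Hence $\gamma(s)=\exp(\tau(s)B)z_0$, where $\tau'=a$. Since $\gamma$ is injective, $\tau$ is strictly monotone.

Suppose that $B$ is invertible. The interval is then $(0,\ell]$. After possibly changing the sign of $B$, we get $C_0\setminus\{0\}=\{\exp(\tau B)e:\tau\le0\}$. The eigenvalues are real, since otherwise this orbit would leave the half-plane $u\ge0$. By (A1), $e$ is not an eigenvector. As the orbit tends to $0$, the eigenvalues are positive. After rescaling $B$, there are two possibilities:

- $B\mathbf p=\mathbf p$, $B\mathbf q=\kappa\mathbf q$ with $\kappa>1$, and $e=\mathbf p+\mathbf q$. This gives (a).
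- $B\mathbf p=\mathbf p$, $B\mathbf q=\mathbf p+\mathbf q$, and $e=\mathbf q$. This gives (c).

Suppose that $B$ has rank one. On each component of $\{B\gamma\ne0\}$, the arc leaves the line $\ker B$ along a line parallel to the range of $B$. By injectivity it cannot come back. Together with (A1), this gives (b), with $B\mathbf p=0$ and, after rescaling, $B\mathbf q=\mathbf q$.

Conversely, each of these three matrices is tangent to the corresponding curve, and ii) and iii) follow from the formulas.

If $B$ and $B'$ are both tangent and nonzero, the quadratic form $\det(Bz,B'z)$ vanishes on $C_0$. As $C_0\setminus\{0\}$ meets infinitely many lines through $0$, the form is zero. If one of the matrices is invertible, this forces them to be proportional. If both have rank one, they have the same kernel and range by (b), and are again proportional.

Finally, at the unit vector $z$ of polar angle $t$, $\det(z,Bz)$ is a fixed nonzero multiple of $\sin(t-\varphi_{\mathbf p})\sin(t-\varphi)$. Here $\varphi=\varphi_{\mathbf q}$ in cases (a) and (b), and $\varphi=\varphi_{\mathbf p}$ in case (c). The condition $B\in\mathcal V_\theta$ says that the values at $t=\theta$ and $t=\theta+\pi/2$ agree. This is $\cos(2\theta-\varphi_{\mathbf p}-\varphi)=0$. ∎

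**Lemma 11.** *The block $J_{\alpha\alpha}$ is invertible. If all the angles $\theta_j^*$ vanish, then $\ker J=\ker\Pi$. If the configuration is exceptional, then $\ker J$ is spanned by a vector $(\dot\alpha,1)$ with $\dot\alpha\ne0$. In all other cases $J$ is invertible.*

**Proof.** We have $Jh=0$ if and only if $Dh=0$ almost everywhere, that is, if and only if every $B_j(h)$ is tangent. Fix $j$ and write $(\theta,\lambda)=\alpha_j^*$. Let $\dot\theta,\dot\lambda,\dot b$ be the relevant coordinates of $h$. Then
$$
R_\theta B_j(h)R_\theta^\top=\begin{pmatrix}-c\{(b^*\cos\theta-\sin\theta)\dot\theta+\dot b\sin\theta\}&\dot\theta\\-\dot\theta&\dot\lambda/\lambda\end{pmatrix}.\tag{7}
$$

Suppose that $\dot b=0$ and that $B_j(h)$ is tangent. Differentiating $A_j(\beta)e=(1,b_j(\beta))$ in $\alpha$ shows that $A_jB_j(h)e$ is vertical. If $B_j(h)\ne0$, Lemma 10 ii) gives $C_j$ a vertical tangent at its end point, which contradicts Lemma 8. So $B_j(h)=0$ and $\dot\alpha_j=0$. This proves the first claim.

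If $\theta=0$, then (7) does not involve $\dot b$. Hence $B_j(h)$ is tangent exactly when $\dot\alpha_j=0$.

If $\theta\ne0$, then $(\dot\theta,\dot\lambda,\dot b)\mapsto B_j(h)$ is a bijection onto $\mathcal V_\theta$. By the case $\dot b=0$ and Lemma 10 i), a tangent $B_j(h)$ with $\dot b=1$ exists exactly when $\theta$ is critical, and $\dot\alpha_j$ is then unique. It is also nonzero. Otherwise $A_jB_j(h)A_j^{-1}=\operatorname{diag}(-c\sin\theta,0)$ would be tangent to $C_j$, so that $ug_j'(u)=0$ almost everywhere and $C_j$ would be a segment. Combining these statements over $j$ proves the lemma. ∎

Define $\mathcal T:L^2([0,\ell];\mathbb R^K)\to\mathcal H^K$ by $(\mathcal Ta)_j=\int a_j(s)\Phi(\gamma(s))\,ds$. This bounded operator is injective, because $\gamma$ is injective and Gaussian convolution is injective on finite signed measures.

**Lemma 12.** *i) The map $m$ is smooth, $m(\beta^*)=0$, and its derivative at $\beta^*$ is $G=-\mathcal TD$. In particular, $\ker G=\ker J$.*

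*ii) If $m(\beta)=0$ and $b_j(\beta)=b_j$ for $0\le j\le K$, then $\beta=\beta^*$.*

**Proof.** i) Smoothness follows by differentiation under the integral. Let $\beta=\beta^*+h$, $e_b=(1,b)$ and
$$
E_j=A_j(\beta)^{-1}A_j=I-B_j(h)+O(|h|^2).
$$
Put $F=F_{0,\beta^*}$ and $\omega=F\,du$. Let $\omega_j$ be the pull-back of $F_{j,\beta}\,du$ by $A_j(\beta)$. Both forms have exterior derivative $\Phi\,dy\wedge du$. Hence $\omega_j=\omega+dP_j$, where $P_j(z)=\int_{[0,z]}(\omega_j-\omega)$ is smooth in $(z,\beta)$. It follows that
$$
L_j(F_{j,\beta})=\int_{E_jC_0}\omega_j=\int_{E_jC_0}\omega+P_j(E_je).
$$
The form $\omega_j$ vanishes at every point of the line $\mathbb Re_b$. So $P_j(e_b)$ does not depend on $j$, and $dP_j(e_b)=-\omega(e_b)=O(|h|)$. Since $E_je-e_b=O(|h|)$, we obtain
$$
m_j(\beta)=\int_{E_jC_0}\omega-\int_{C_0}\omega+O(|h|^2).
$$
The map $E\mapsto\int_{EC_0}\omega$ is smooth. With $w=B\gamma$, its derivative at $I$ in the direction $B$ is
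$$
\int_0^\ell\{(w_1\partial_uF+w_2\partial_yF)\gamma_1'+Fw_1'\}\,ds=\int_0^\ell\Phi(\gamma)\det(\gamma',w)\,ds .
$$
Here we integrated by parts, using that $F$ vanishes at $0$ and at $e$. This proves i).

ii) Let $\chi_j(u,y)=\mathbf 1_{0<u<1}(\mathbf 1_{y<g_j(u)}-\mathbf 1_{y<b_ju})$. When $b_j(\beta)=b_j$, the element $L_j(F_{j,\beta})$ is the Gaussian convolution of $\chi_j\circ A_j(\beta)$. Thus $\chi_j\circ A_j(\beta)=\chi_0$ almost everywhere. The same holds at $\beta^*$, so $\chi_0\circ E_j=\chi_0$ almost everywhere.

The set $\Omega=\{\chi_0\ne0\}$ is bounded, and has positive area by (A1). It is invariant under $E_j$ up to a null set. As $\det E_j>0$, we get $\det E_j=1$ and $E_jHE_j^\top=H$, where $H=\int_\Omega zz^\top dz$ is positive definite. So $E_j$ is conjugate to a rotation. It fixes $e$, hence it is the identity. The second row of $A_j(\beta)=A_j$ now gives $\alpha_j=\alpha_j^*$. ∎

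Let $V$ bound the lengths of $C_0,\dots,C_K$. For a smooth $\mathcal H$-valued function $F$, let $\|F\|_*$ be its $C^3$ norm on $[0,1]\times[-V-1,V+1]$.

**Lemma 13.** *For $0\le j\le K$:*

*i) $\hat\sigma_j^2-\sigma_j^2=O_{\mathbb P}(N^{-1/2})$ and $\|\hat g_j-g_j\|_{L^2}=O_{\mathbb P}(N^{-1/5})$;*

*ii) $\sup_{\|F\|_*\le1}\|\hat L_j(F)-L_j(F)\|=O_{\mathbb P}(N^{-1/5})$;*

*iii) for each $F$,*
$$
\hat L_j(F)-L_j(F)=\frac1N\sum_{i=1}^N\partial_yF(U_i,g_j(U_i))\,\varepsilon_{ji}+O_{\mathbb P}(N^{-17/30}).
$$
*These bounds depend only on $V$, $\|F\|_*$ and the error moments. Moreover $\hat g_j(1)\to b_j$ in probability, with error $O_{\mathbb P}(N^{-1/5})$ if $g_j$ is Lipschitz.*

**Proof.** We drop the index $j$. For the bin $I_l$, let $n_l$ be the number of grid points, $\bar\varepsilon_l$ the mean error, and $o_l$ the oscillation of $g$. Then $\sum_lo_l\le V$.

By Chernoff's inequality, $\max_l|n_l/k-1|\le N^{-1/6}$ outside an event of probability at most $2M\exp(-kN^{-1/3}/3)$. This tends to $0$ because $k\asymp N^{2/5}$. We condition on a grid satisfying this bound. The $\bar\varepsilon_l$ are then independent and centred, with $\mathbb E\bar\varepsilon_l^4=O(k^{-2})$. Since $Mk^{-2}\to0$, we have $\max_l|\bar\varepsilon_l|\le1$ with probability tending to one. Also
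$$
|\hat g-g-\bar\varepsilon_l|\le o_l\quad\text{on }I_l.\tag{8}
$$
This gives $\|\hat g-g\|_{L^2}^2=O_{\mathbb P}(k^{-1}+M^{-1})$, and the claims on $\hat g(1)$.

The squared increments of $g$ along the grid sum to at most $V^2$. So $\hat\sigma$ is within $V/\sqrt{2N}$ of the same statistic computed from the errors alone. The square of the latter is $\sigma^2+O_{\mathbb P}(N^{-1/2})$ by Chebyshev's inequality. This proves i), and ii) follows from the mean value inequality.

For iii), put $F_p(u)=\partial_y^pF(u,g(u))$. By (8), i) and Taylor's formula,
$$
\hat L(F)-L(F)=\sum_l\bar\varepsilon_l\int_{I_l}F_1+\frac12\sum_l\Big(\bar\varepsilon_l^2-\frac{\sigma^2}k\Big)\int_{I_l}F_2+O_{\mathbb P}\big(M^{-1}+k^{-3/2}+k^{-1}N^{-1/5}\big).
$$
The remainder is $O_{\mathbb P}(N^{-3/5})$. The second sum has mean $O(k^{-1}N^{-1/6})=O(N^{-17/30})$ and standard deviation $O(k^{-1}M^{-1/2})=O(N^{-7/10})$.

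The first sum equals $N^{-1}\sum_ia_i\varepsilon_i$, with $a_i=(k/n_l)\,M\int_{I_l}F_1$ for $U_i\in I_l$. We have $\|a_i-F_1(U_i)\|=O(N^{-1/6}+o_l)$. Replacing $a_i$ by $F_1(U_i)$ therefore causes an error with second moment $O(N^{-1}(N^{-1/3}+M^{-1}))=O(N^{-4/3})$. ∎

### 4.2 Proofs of Theorems 3 and 5

Let $(U,\varepsilon_0,\dots,\varepsilon_K)$ be a generic grid point with its errors. For $a\in L^2([0,\ell];\mathbb R^K)$, set
$$
Z(a)=\sum_{j=1}^K\big\{d_j^{-1}a_j(s_j(U))\,\varepsilon_j-a_j(s_0(U))\,\varepsilon_0\big\}.
$$
By (4), $\mathbb EZ(a)^2=\int a^\top Qa\,ds$. Define the centred random vector $S$ by $h^\top S=Z(Q^{-1}Dh)$. Its covariance is $J$. Let $S_i$ be its value at the $i$-th observation.

**Proof of Theorem 5.** We will show that
$$
\sqrt N(\hat\alpha_N-\alpha^*)=\Pi J^+\frac1{\sqrt N}\sum_{i=1}^NS_i+o_{\mathbb P}(1).\tag{9}
$$

*Step 1: the empirical moments.* Apply Lemma 13 ii) to $F_{j,\beta}$ and to its derivatives in $\beta$. It shows that $\hat m-m$ and its first two derivatives are $O_{\mathbb P}(N^{-1/5})$, uniformly on compact subsets of $\Theta^K\times\mathcal I$. By Lemmas 12 i) and 13 iii),
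$$
\hat m(\beta^*)=\frac1N\sum_{i=1}^N\xi_i+O_{\mathbb P}(N^{-17/30})=O_{\mathbb P}(N^{-1/2}).\tag{10}
$$
The $\xi_i$ are iid copies of the element $\xi\in\mathcal H^K$ with components $d_j^{-1}\Phi(\gamma(s_j(U)))\varepsilon_j-\Phi(\gamma(s_0(U)))\varepsilon_0$. Since $\langle f,\xi\rangle=Z(\mathcal T^\top f)$, its covariance operator is $\Sigma=\mathcal TQ\mathcal T^\top$.

*Step 2: consistency of $\bar\beta$.* We have $\mathrm{pen}(\beta^*)=o_{\mathbb P}(1)$. Comparing (1) at $\bar\beta$ and at $\beta^*$ gives $\hat m(\bar\beta)=o_{\mathbb P}(1)$ and
$$
\sum_{j=0}^K|b_j(\bar\beta)-b_j|\le2\,\mathrm{pen}(\beta^*)+O_{\mathbb P}(N^{-1/2}/\rho).\tag{11}
$$
In particular $\bar b\to b^*$, so $\bar\beta$ lies in a fixed compact subset of $\Theta^K\times\mathcal I$ with probability tending to one. Hence the continuous function $\|m(\beta)\|+\sum_j|b_j(\beta)-b_j|$ is $o_{\mathbb P}(1)$ at $\bar\beta$. By Lemma 12 ii), $\bar\beta\to\beta^*$ in probability.

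*Step 3: rate of $\bar\beta$.* By Lemma 11, either $J$ is invertible or all the angles vanish. Put $\beta^\circ=\beta^*$ in the first case and $\beta^\circ=(\alpha^*,\bar b)$ in the second.

When all the angles vanish, $F_{j,\beta}(u,y)=\int_{bu}^{y/\lambda_j}\Phi(u,t)\,dt$, with $\lambda_0=1$. Changing $b$ adds the same function of $u$ to every $F_{j,\beta}$, and this cancels in $\hat m$. So $\hat m(\beta^\circ)=\hat m(\beta^*)$ in both cases.

In both cases $\bar\beta-\beta^\circ$ is orthogonal to $\ker G$. By Steps 1 and 2, there is $c_1>0$ such that, with probability tending to one,
$$
c_1|\bar\beta-\beta^\circ|\le\|\hat m(\bar\beta)-\hat m(\beta^\circ)\|\le2\|\hat m(\beta^\circ)\|+O(\rho)\,|\bar\beta-\beta^\circ|+1/N .
$$
The last inequality compares (1) at $\bar\beta$ and at $\beta^\circ$, and uses that $\mathrm{pen}$ is Lipschitz near $\beta^*$ with a deterministic constant. Therefore $\bar\beta-\beta^\circ=O_{\mathbb P}(N^{-1/2})$.

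If all the angles vanish, $g_0=g_1/\lambda_1^*$ is Lipschitz, and (11) gives $\bar b-b^*=O_{\mathbb P}(N^{-1/5})$. In both cases, then, $\bar\beta-\beta^*=O_{\mathbb P}(N^{-1/5})$.

*Step 4: the weights.* Let $W_\rho=(\Sigma+\rho)^{-1}G$ and $J_\rho=W_\rho^\top G$. By Step 3 and Lemma 13, $\hat G-G$ and $\hat\Sigma-\Sigma$ are $O_{\mathbb P}(N^{-1/5})$ in operator norm. Both $\Sigma$ and $\hat\Sigma$ are nonnegative, so the resolvent identity gives
$$
\|\hat W-W_\rho\|+\|\hat J-J_\rho\|=O_{\mathbb P}(N^{-1/5}\rho^{-2}).\tag{12}
$$
The operator $\mathcal R=\mathcal TQ^{1/2}$ is injective, and $\Sigma=\mathcal R\mathcal R^\top$. By the spectral theorem, $\mathcal P_\rho=\mathcal R^\top\mathcal R(\mathcal R^\top\mathcal R+\rho)^{-1}$ tends strongly to the identity. Hence
$$
\mathcal T^\top W_\rho=-Q^{-1/2}\mathcal P_\rho Q^{-1/2}D\longrightarrow-Q^{-1}D\quad\text{in }L^2 .
$$
It follows that $J_\rho\to J$ and that $W_\rho^\top\xi\to-S$ in quadratic mean. Together with (10), (12) and $\|W_\rho\|=O(1/\rho)$, this gives
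$$
-\sqrt N\,\hat W^\top\hat m(\beta^*)=\frac1{\sqrt N}\sum_iS_i+o_{\mathbb P}(1).\tag{13}
$$

We also have
$$
\Pi(\hat J+\rho)^{-1}\to\Pi J^+\quad\text{in probability.}\tag{14}
$$
Indeed, $(\hat J+\rho)^{-1}-(J_\rho+\rho)^{-1}=O_{\mathbb P}(N^{-1/5}\rho^{-4})$ by (12). If $J$ is invertible, (14) follows. Otherwise the last rows and columns of $J_\rho$ and $J$ vanish, and (14) follows from the invertibility of $J_{\alpha\alpha}$.

*Step 5: conclusion.* Taylor's formula gives $\hat m(\bar\beta)=\hat m(\beta^\circ)+\hat G(\bar\beta-\beta^\circ)+O_{\mathbb P}(1/N)$. Substituting in (2),
$$
\hat\beta-\beta^\circ=(\hat J+\rho)^{-1}\big\{\rho(\bar\beta-\beta^\circ)-\hat W^\top\hat m(\beta^\circ)+O_{\mathbb P}(1/(N\rho))\big\}.
$$
Apply $\Pi$ and use (13) and (14) to get (9). The central limit theorem gives ii), since $J^+JJ^+=J^+$, and i) follows. Part iii) follows from (14) and Lemma 11. ∎

**Proof of Theorem 3.** Since $1-\max_iU_i=O_{\mathbb P}(1/N)$, we have $\check b-b^*=o_{\mathbb P}(N^{-1/2})$. Put $\beta^\circ=(\alpha^*,\check b)$. Then $\hat m(\beta^\circ)=O_{\mathbb P}(N^{-1/2})$ and $\mathrm{pen}(\beta^\circ)=o_{\mathbb P}(1)$. The comparisons of Steps 2 and 3 apply at $\beta^\circ$, because $G$ is injective on $\{\dot b=0\}$ in every configuration. They give $\bar\alpha-\alpha^*=O_{\mathbb P}(N^{-1/2})$.

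Consequently (12) and (13) hold for $\hat W$ and $\hat J$ computed at $(\bar\alpha,\check b)$ with all $2K+1$ columns. In particular $\hat J\to J$, and
$$
\hat W^\top\{\hat m(\beta^\circ)-\hat m(\beta^*)\}=\hat J(\beta^\circ-\beta^*)+O_{\mathbb P}(1/(N\rho))=o_{\mathbb P}(N^{-1/2}).
$$
Step 5, restricted to the first $2K$ coordinates, now gives
$$
\sqrt N(\tilde\alpha_N-\alpha^*)=J_{\alpha\alpha}^{-1}\frac1{\sqrt N}\sum_i\Pi S_i+o_{\mathbb P}(1).
$$
As $q_0=0$, the matrix $J_{\alpha\alpha}$ is block diagonal. By (4), and by (5) with $\psi=0$, its blocks are $\sigma_j^{-2}\int\nabla g_j\nabla g_j^\top du$. ∎

### 4.3 Proofs of Theorems 6 and 7

**Proof of Theorem 6.** We use the following results [14, Theorem 25.20 and Lemma 25.23]. Suppose that the scores of a family of paths form a linear space. Suppose also that the derivative of the parameter along each path is the covariance of the score with a vector $\phi$ whose coordinates lie in the closure of that space. Then the limit law of every regular estimator has $\mathcal N(0,\mathbb E\phi\phi^\top)$ as a convolution factor. Moreover, an estimator that is asymptotically linear with influence function $\phi$ is regular.

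By Lemma 9 and dominated convergence, the Gaussian model is differentiable in quadratic mean along (3), with score
$$
\mathrm{sc}(h,\psi)=\sum_{j=0}^K\sigma_j^{-2}\dot g_j(U)\,\varepsilon_j .
$$
These scores form a linear space. By (4) and (5), the formula extends continuously to all $(h,\psi)\in\mathbb R^{2K+1}\times L^2(0,1)$. Smooth functions that vanish near $0$ and take a prescribed value at $1$ are dense in $L^2(0,1)$. So every such $\mathrm{sc}(h,\psi)$ lies in the closure of the scores.

i) By (4) and (5), the terms in $\psi$ cancel in
$$
\mathbb E[Z(a)\,\mathrm{sc}(h,\psi)]=\int a^\top Dh\,ds .
$$
Hence $\mathbb E[\Pi J^+S\,\mathrm{sc}(h,\psi)]=\Pi J^+Jh=\dot\alpha$, because $\ker J\subset\ker\Pi$.

Next, given $h$, put $a=Q^{-1}Dh$ and $\psi=-\sigma_0^2\sum_ja_j\circ s_0$. Since $(Dh)_j=q_ja_j+q_0\sum_{j'}a_{j'}$, formula (5) gives $\dot g_j\circ v_j=\sigma_j^2a_j/d_j$. Therefore $\mathrm{sc}(h,\psi)=Z(a)=h^\top S$, and the coordinates of $S$ lie in the closure of the scores. We conclude by taking $\phi=\Pi J^+S$ and using (9).

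ii) Take $h=(\dot\alpha,1)\in\ker J$, and a path (3) with $\psi(1)=1$. Since $Dh=0$, the variance $\iota>0$ of its score is $O(\|\psi\|_{L^2}^2)$, which can be made arbitrarily small. Apply the convolution theorem to this one-dimensional submodel. The limit law of a regular estimator would have the factor $\mathcal N(0,\dot\alpha\dot\alpha^\top/\iota)$ for arbitrarily small $\iota$. This is impossible, because $\dot\alpha\ne0$. ∎

**Proof of Theorem 7.** Put $\mu=N^{-1/(2\nu+1)}$, so that $\delta_N=\mu^\nu$.

i) Let $h=(\dot\alpha,1)\in\ker J$. Choose a smooth function $\zeta$ with $\zeta(0)=1$ and $\zeta=0$ on $[1/2,\infty)$. Consider the configuration (3) with $\psi(u)=\zeta((1-u)/\mu)$ and $\tau=c_2\mu^\nu$. For a small constant $c_2>0$, it belongs to $\mathcal U_r$. The remainder in (6) is uniform in $N$, since $\psi$ is uniformly bounded.

Fix $j\ge1$. By Lemma 10 ii), we can choose $s'<\ell$ interior to a final interval on which $\gamma$ is smooth. We bound the vertical distance $\Delta_j(z(s))$ on each side of $s'$.

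For $s\le s'$ and large $N$, we have $\psi(v_0(s))=0$. Then (6) reads $z(s)=A_j\exp(\tau B_j(h))\gamma(s)+O(\tau^2)$. The matrix $B_j(h)$ is tangent, possibly zero, so the first term lies on $C_j$ by Lemma 10 iii). Thus $\Delta_j(z(s))=O(\tau^2)$.

For $s\ge s'$, Taylor's formula for $g_j$ and the identity $Dh=0$ give
$$
\Delta_j(z(s))=\tau d_j\psi(v_0)v_0'/v_j'+O(\tau^2).
$$
Since $z_1'$ is bounded, (4) yields
$$
\|g_j^\tau-g_j\|_{L^2}^2=\int\Delta_j(z)^2z_1'\,ds=O(\tau^2\mu+\tau^4)=O(1/N).
$$
The same bound holds for $j=0$. So the Kullback–Leibler divergence between the two samples, $\mathrm{KL}=N\sum_j\|g_j^\tau-g_j\|_{L^2}^2/(2\sigma_j^2)$, is bounded. Every test between them has a maximal error probability of at least $\frac14\exp(-\mathrm{KL})$ [12, Theorem 2.2]. The two values of $\alpha$ are at distance $c_2|\dot\alpha|\delta_N$, which proves i).

ii) Consider a configuration of $\mathcal U_r$, with parameter $\beta=(\alpha,b)$. Let $\mathcal K$ be a bounded kernel supported on $[0,1]$, with integral one and vanishing moments of orders $1,\dots,\lfloor\nu\rfloor$. The centre $(g_0,\alpha^*)$ of $\mathcal U_r$ is known in the local minimax problem, so we may estimate $b$ by
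$$
b^*+\frac1{N\mu}\sum_{i=1}^N\big(Y_{0i}-g_0(U_i)\big)\,\mathcal K\Big(\frac{1-U_i}\mu\Big).
$$
The bias is $O(\mu^\nu)$ and the variance is $O(1/(N\mu))$. Its projection $\check b$ on $[b^*-r,b^*+r]$ therefore satisfies $\check b-b=O_{\mathbb P}(\delta_N)$, uniformly.

Let $T_N$ minimize $\|\hat m(\cdot,\check b)\|$ on the closed ball of radius $r$ around $\alpha^*$. By Lemmas 9 and 13, on this ball $\partial_\alpha\hat m(\cdot,\check b)$ is within $O(r)+O_{\mathbb P}(N^{-1/5})$ of $G\Pi^\top$. The latter map is injective by Lemma 11. So for small $r$ there is $c_3>0$ such that, with probability tending to one uniformly over $\mathcal U_r$,
$$
c_3|T_N-\alpha|\le\|\hat m(T_N,\check b)-\hat m(\alpha,\check b)\|\le2\|\hat m(\beta)\|+O(|\check b-b|).
$$
Lemmas 12 i) and 13 iii), applied to the configuration at hand, give $\hat m(\beta)=O_{\mathbb P}(N^{-1/2})$ uniformly. This proves ii). ∎

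## 5 Perspectives and conclusion

Under (A1)–(A4), the rotation and scaling parameters can be estimated regularly at rate $\sqrt N$ from Gaussian observations of all the curves exactly when the configuration is not exceptional. The obstruction is an invariance of the pattern under a linear flow, and lack of smoothness plays no role in it.

Several questions remain. Assumption (A2) excludes the extreme admissible angles, at which the transformed curves may themselves have jumps. The number of curves is fixed here, whereas in the aeronautic data of [6] it exceeds the size of the grid. Finally, our choices of $M$ and $\rho$ are asymptotic, and we have not studied their calibration in finite samples.

## References

[1] E. Arias-Castro and L. Zheng. Template matching and change point detection by M-estimation. arXiv:2009.04072.

[2] J. Bigot and B. Charlier. Consistent estimation of a mean planar curve modulo similarities. arXiv:1110.5415.

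[3] J. Bigot, F. Gamboa and M. Vimond. Estimation of translation, rotation, and scaling between noisy images using the Fourier–Mellin transform. *SIAM J. Imaging Sci.* 2, 614–645 (2009).

[4] M. Carrasco and J.-P. Florens. Generalization of GMM to a continuum of moment conditions. *Econometric Theory* 16, 797–834 (2000).

[5] C. Domokos and Z. Kato. Parametric estimation of affine deformations of planar shapes. *Pattern Recognition* 43, 569–578 (2010).

[6] E. Fournier, S. Grihon and T. Klein. Semi-parametric estimation of plane similarities. Application to fast computation of aeronautic loads. arXiv:1809.08871.

[7] F. Gamboa, J.-M. Loubes and E. Maza. Semi-parametric estimation of shifts. *Electron. J. Statist.* 1, 616–640 (2007).

[8] W. Härdle and J. S. Marron. Semiparametric comparison of regression curves. *Ann. Statist.* 18, 63–89 (1990).

[9] F. Klein and S. Lie. Ueber diejenigen ebenen Curven, welche durch ein geschlossenes System von einfach unendlich vielen vertauschbaren linearen Transformationen in sich übergehen. *Math. Ann.* 4, 50–84 (1871).

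[10] W. Lawton, E. Sylvestre and M. Maggio. Self modeling nonlinear regression. *Technometrics* 14, 513–532 (1972).

[11] A. Nemirovski. *Topics in Non-parametric Statistics.* Lecture Notes in Mathematics 1738, Springer (2000).

[12] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer (2009).

[13] M. Vaillant and J. Glaunès. Surface matching via currents. In *Information Processing in Medical Imaging*, 381–392 (2005).

[14] A. W. van der Vaart. *Asymptotic Statistics.* Cambridge University Press (1998).

[15] M. Vimond. Efficient estimation for a subclass of shape invariant models. *Ann. Statist.* 38, 1885–1912 (2010).
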